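# The Optimal Kernel-Free Rate of Sequential Quantile Estimation for Zero-Mean Gaussian Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how accurately the $\alpha$-quantile of a function $f$ over a finite grid can be estimated from $n$ noise-free, sequentially chosen evaluations. The function is a sample of a zero-mean Gaussian process whose covariance is known but arbitrary, with variance at most one. Let $p=\min(\alpha,1-\alpha)$. For $n\ge 1/p$, the best root mean square error that can be guaranteed for all kernels, dimensions and grids is $\sqrt{\ln(1/p)}/\ln n$, up to absolute constants. It is attained by evaluating $f$ where a posterior sample path reaches its quantile. The lower bound holds for every strategy, including those that evaluate $f$ off the grid. It holds for squared exponential and Matérn kernels, in a dimension polynomial in $n$. We also show that neither the GPQE design of Jala et al. nor the quantile of the posterior mean converges uniformly over kernels and grids.

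**Keywords:** Gaussian process, order statistics, posterior sampling, lower bound, hypercontractivity

## 1 Introduction

Safety studies often summarize a costly simulator by a quantile of its output $Y=f(X)$, where the input $X$ has a known distribution. In the dosimetry study of Jala et al. (2014), $Y$ is the rate at which a fetus absorbs radio frequency energy, and one run takes hours. Those authors place a zero-mean Gaussian process (GP) prior on $f$ and replace the distribution of $X$ by a grid of $m$ points. They then choose the runs with a confidence bound rule called GPQE.

Their error bound (their Proposition 2) holds for every covariance function. It is, however, a posterior standard deviation multiplied by a factor of order at least $\sqrt{\ln m}$, and it need not be small until almost the whole grid has been evaluated. This raises the question studied here: what is the best guarantee that holds in the same generality and depends only on the budget $n$ and the level $\alpha$? It is not obvious that such a guarantee exists. Monte Carlo sampling finds a value whose rank is accurate to order $n^{-1/2}$, but that value can be far from the quantile if the distribution of $Y$ has gaps.

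Several other designs have been proposed for quantiles, for instance by Oakley (2004), Cannamela et al. (2008) and Labopin-Richard and Picheny (2018). Bect et al. (2019) prove the consistency of several stepwise uncertainty reduction strategies for a fixed prior. Gu and Rey (2024) obtain optimal deterministic rates for quantiles of Lipschitz functions in fixed dimension, under a level set assumption. To our knowledge, no strategy was known to estimate a quantile with an error tending to zero uniformly over kernels and grids.

The closest results of this uniform kind concern the maximum. De et al. (2024) approximate the supremum of a zero-mean GP, to within $\varepsilon$ times its expectation, by a shifted maximum over a number of points doubly exponential in $1/\varepsilon$. Nadimpalli (2026) removes one exponential. These arguments are specific to suprema, and they measure the error against the expected supremum, which can be of order $\sqrt{\ln m}$ on our grids. A quantile is in general neither convex nor concave in $f$, and we need a bound in which $m$ does not appear.

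We show that the answer is $\sqrt{\ln(1/p)}/\ln n$ when $n\ge1/p$, where $p=\min(\alpha,1-\alpha)$ and the prior variance is at most one. The optimal design is a form of the sampling rule of Thompson (1933). It is the special case of the scheme of Cheng et al. (2024) whose target is the location of the quantile; their convergence theorem is asymptotic and concerns a fixed finite domain. Our use of hypercontractivity follows Talagrand (1994) and Friedgut (1998), and, for Gaussian maxima, Chatterjee (2014) and Tanguy (2015). The main new ingredient is a substitute for a bound on the expected supremum: a large, well separated Gaussian family leaves no gaps among its values. This lets us replace the quantile by an average of neighboring order statistics whose gradient has a simple structure.

Section 2 presents the strategy and its error bound. Section 3 gives the matching lower bound and two examples concerning GPQE, and Section 4 discusses the scope of the results.

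## 2 Description of the method

Let $f$ be a sample of $\mathrm{GP}(0,k)$, where $k$ is known and $k(x,x)\le1$ for all $x$. Let $A=\{x_1,\dots,x_m\}\subset\mathbb R^d$ be a grid, in which repeated points are allowed. For $\alpha\in(0,1)$, the target is

$$
\tilde q_\alpha=\inf\Big\{q:\frac1m\sum_{i=1}^m\mathbf 1\{f(x_i)\le q\}>\alpha\Big\}.
$$

This is the value of rank $r=\lfloor\alpha m\rfloor+1$ among $f(x_1),\dots,f(x_m)$. Ranks are counted from the smallest value, and ties are broken by index. Throughout, $p=\min(\alpha,1-\alpha)$.

A *strategy* with budget $n$ evaluates $f$ without noise at $n$ points and returns an estimate $\hat q$. Each point, and the estimate, may depend measurably on the earlier observations and on auxiliary randomness. We write $\|\cdot\|_2$ for the root mean square over $f$ and this randomness. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

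### 2.1 The posterior sampling strategy

At each step, the strategy draws a grid point according to its posterior probability of being the point at which the quantile is reached.

**Algorithm 1** Posterior sampling for a quantile

**For** $t=0,\dots,n-1$

- Draw a path $f'$ on $A$ from the posterior distribution given the first $t$ observations.
- Let $i_{t+1}$ be the index of rank $r$ among $f'(x_1),\dots,f'(x_m)$.
- Evaluate $f(x_{i_{t+1}})$.

**Return** $\hat q^{\,\mathrm{PS}}_{\alpha,n}$, the posterior expectation of $\tilde q_\alpha$.

There is no tuning parameter. The final expectation can be replaced by the quantile of one more posterior path, which exactly doubles the mean square error.

### 2.2 A kernel-free error bound

The error of this strategy can be bounded without reference to $k$, $d$ or $m$. The proofs of this result and of the later ones are in the supplementary material.

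**Proposition 1.** *Let $f$ be a sample of $\mathrm{GP}(0,k)$ with $k(x,x)\le1$. For every finite grid, every $\alpha\in(0,1)$ and every $n\ge2$,*

$$
\big\|\hat q^{\,\mathrm{PS}}_{\alpha,n}-\tilde q_\alpha\big\|_2\le C\,\frac{1+|\mathbb E\tilde q_\alpha|}{\ln n}.
$$

*Moreover $|\mathbb E\tilde q_\alpha|\le\sqrt{2\ln(1/p)}$, so the error is at most $C\sqrt{\ln(1/p)}/\ln n$.*

By Markov's inequality, an interval of half-width $C\sqrt{\ln(1/p)}/(\sqrt\delta\,\ln n)$ around the estimate contains $\tilde q_\alpha$ with probability at least $1-\delta$.

Since the bound does not involve $m$, it extends to the quantile $q_\alpha=\inf\{q:\mathbb P(f(X)\le q\mid f)>\alpha\}$ under any input distribution.

**Corollary 1.** *Assume in addition that $f$ is jointly measurable. Run Algorithm 1 at level $\alpha_m=\alpha+m^{-1/4}$ on a grid of $m$ independent copies of $X$, independent of $f$. Then*

$$
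\limsup_{m\to\infty}\big\|\hat q^{\,\mathrm{PS}}_{\alpha_m,n}-q_\alpha\big\|_2\le C\,\frac{\sqrt{\ln(1/p)}}{\ln n}.
$$

## 3 Lower bounds and examples

### 3.1 A lower bound for every strategy

The rate of Proposition 1 cannot be improved in $n$ or in $\alpha$. This remains true for the kernels used by Jala et al. (2014), and for strategies which, like their GPQE+, may leave the grid.

**Proposition 2.** *Let $k(x,x')=\kappa(|x-x'|)$ be an isotropic squared exponential or Matérn kernel with $\kappa(0)=1$, and put $\kappa_0=\kappa(\sqrt2)<1$. For every $\alpha\in(0,1)$ and every $n\ge1/p$, there are a dimension $d\le n^C$ and a grid of distinct points in $[0,1]^d$ with the following property. Every strategy using $n$ evaluations, anywhere in $\mathbb R^d$, satisfies*

$$
\mathbb P\left(|\hat q-\tilde q_\alpha|\ge c\,\sqrt{1-\kappa_0}\;\frac{\sqrt{\ln(1/p)}}{\ln n}\right)\ge c .
$$

Taking $X$ uniform on the grid gives the same bound for $q_\alpha$. The grid consists of tight clusters and loose clusters. With probability bounded below, one tight cluster occupies exactly the ranks beyond the quantile. The quantile is then the extreme value of the loose clusters, about which $n$ evaluations reveal too little.

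Choosing a length scale for which $\kappa_0\le1/2$ and combining the two propositions gives, for all $n\ge1/p$,

$$
c\,\frac{\sqrt{\ln(1/p)}}{\ln n}\;\le\;\sup_{d,\,k,\,A}\ \inf_{\text{strategies}}\|\hat q-\tilde q_\alpha\|_2\;\le\;C\,\frac{\sqrt{\ln(1/p)}}{\ln n},
\tag{1}
$$

where the supremum is restricted to kernels with $k(x,x)\le1$.

### 3.2 The GPQE strategy

Let $\mu_t$ and $\sigma_t$ be the posterior mean and standard deviation after $t$ evaluations. GPQE starts from $t_1$ grid points chosen uniformly at random. It then repeatedly maximizes $\sigma_t$ over a search set, which contains all maximizers of $\mu_t+\sqrt{\beta_t}\,\sigma_t$ on $A$. The multiplier $\beta_t$ tends to infinity with $m$. The final estimate is the plug-in quantile $\hat q^{\,\mathrm{plug}}$, the value of rank $r$ of $\mu_n$ on $A$.

Both the estimate and the design have to be changed to obtain any kernel-free rate.

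**Proposition 3.** *Fix $\alpha\in(0,1)$ and $n\ge t_1\ge1$. For each statement below, there are a grid and a covariance on that grid, with variances at most one, for which it holds.*

1. *Every sequential design of $n$ grid points has $\mathbb E|\hat q^{\,\mathrm{plug}}-\tilde q_\alpha|\ge1/3$.*
2. *Every estimate based on the $n$ evaluations made by GPQE has $\mathbb E|\hat q-\tilde q_\alpha|\ge1/(3\sqrt{1+t_1})$.*

## 4 Conclusion

Consider a fixed level $\alpha$ and a correctly specified zero-mean GP prior with variance at most one. By (1), a root mean square error $\varepsilon$ can always be reached with $\exp(O(1/\varepsilon))$ evaluations, however large the grid. Some priors and grids require $\exp(\Omega(1/\varepsilon))$ evaluations. Posterior sampling attains the optimal order, whereas GPQE has no uniform rate.

These are worst-case statements. The lower bound uses a growing dimension and a clustered input distribution, and it does not preclude much faster rates for a fixed smooth kernel in low dimension. We have not determined the optimal rate for $n<1/p$, nor whether a nonsequential design can attain (1).

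## 5 Supplementary material

The supplement following the references contains the proofs of Propositions 1, 2 and 3 and of Corollary 1.

## References

Bect, J., F. Bachoc, and D. Ginsbourger (2019). A supermartingale approach to Gaussian process based sequential design of experiments. *Bernoulli* 25.

Boucheron, S., G. Lugosi, and P. Massart (2013). *Concentration Inequalities*. Oxford University Press.

Cannamela, C., J. Garnier, and B. Iooss (2008). Controlled stratification for quantile estimation. *Annals of Applied Statistics* 2.

Chatterjee, S. (2014). *Superconcentration and Related Topics*. Springer.

Chen, Y., E. N. Epperly, J. A. Tropp, and R. J. Webber (2025). Randomly pivoted Cholesky: practical approximation of a kernel matrix with few entry evaluations. *Communications on Pure and Applied Mathematics* 78.

Cheng, C. X., R. Astudillo, T. Desautels, and Y. Yue (2024). Practical Bayesian algorithm execution via posterior sampling. *NeurIPS*. arXiv:2410.20596.

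De, A., S. Nadimpalli, R. O'Donnell, and R. A. Servedio (2024). Sparsifying suprema of Gaussian processes. arXiv:2411.14664.

Friedgut, E. (1998). Boolean functions with low average sensitivity depend on few coordinates. *Combinatorica* 18.

Gu, Y. and C. Rey (2024). Deterministic computation of quantiles in a Lipschitz framework. arXiv:2405.10638.

Jala, M., C. Lévy-Leduc, É. Moulines, E. Conil, and J. Wiart (2014). Sequential design of computer experiments for the assessment of fetus exposure to electromagnetic fields. Preprint, September 26, 2014.

Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.

Labopin-Richard, T. and V. Picheny (2018). Sequential design of experiments for estimating quantiles of black-box functions. *Statistica Sinica* 28.

Nadimpalli, S. (2026). Optimal sparsification of Gaussian processes. arXiv:2606.19763.

Nazarov, F. (2003). On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Mathematics 1807.

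Oakley, J. (2004). Estimating percentiles of uncertain computer code outputs. *Journal of the Royal Statistical Society, Series C* 53.

Talagrand, M. (1994). On Russo's approximate zero-one law. *Annals of Probability* 22.

Tanguy, K. (2015). Some superconcentration inequalities for extrema of stationary Gaussian processes. arXiv:1503.06563.

Thompson, W. R. (1933). On the likelihood that one unknown probability exceeds another in view of the evidence of two samples. *Biometrika* 25.

---

## Supplementary material: Proofs

Let $Z$ be a standard Gaussian vector. Let $\varphi$ and $\bar\Phi$ be the standard normal density and upper tail. A set is *$\rho$-separated* if distinct elements are at distance at least $\rho$. Let $\Pi_j$ be the orthogonal projection onto the Hermite polynomials of total degree $j$ in $Z$, applied coordinatewise to vector fields.

We use the following classical facts; see Boucheron et al. (2013) and Janson (1997).

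**(F1) Poincaré inequality and concentration.** If $\Psi$ is $L$-Lipschitz, then $\operatorname{Var}\Psi(Z)\le\mathbb E|\nabla\Psi(Z)|^2$, and $\mathbb P(|\Psi(Z)-\mathbb E\Psi(Z)|>Ls)\le2e^{-s^2/2}$ for $s\ge0$.

**(F2) Isoperimetry.** If $\Psi$ is 1-Lipschitz and $\mathbb P(\Psi(Z)>s)\le\bar\Phi(y)$, then $\mathbb P(\Psi(Z)>s+h)\le\bar\Phi(y+h)$ for $h\ge0$.

**(F3) Sudakov minoration.** There is an absolute $c_S\in(0,1]$ such that $\mathbb E\max_{w\in W}\langle w,Z\rangle\ge c_S\sqrt{\ln|W|}$ for every finite 1-separated set $W$.

**(F4) Hypercontractivity.** For $0<\varepsilon\le1$, $\sum_{j\ge0}\varepsilon^j\|\Pi_j\phi\|_2^2\le\|\phi\|_{1+\varepsilon}^2$.

**(F5) Covariance identity.** For Lipschitz $\Psi$ and $\Psi'$,
$$
\operatorname{Cov}(\Psi(Z),\Psi'(Z))=\sum_{j\ge0}\frac{\mathbb E\langle\Pi_j\nabla\Psi,\Pi_j\nabla\Psi'\rangle}{j+1}.
$$

**(F6) Normal tails.** For all real $t$, $\varphi(t)\le(1+t_+)\bar\Phi(t)$. For $t,h>0$, $\bar\Phi(t)\le\min(\varphi(t)/t,\,e^{-t^2/2})$ and $\bar\Phi(t+h)\le e^{-th}\bar\Phi(t)$.

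### S.1 Separated Gaussian families leave no gaps

By (F3), a large separated family takes large values. The first two lemmas show that it also comes very close to every intermediate value.

**Lemma 1.** *Let $a\ge16$, $\theta>0$ and $b=\lceil\exp(a^2/c_S^2)\rceil$. Let $W$ be a finite 1-separated set of vectors of norm at most 2, with $|W|\ge2b$. Let $(o_w)_{w\in W}$ be real numbers with $|o_w|\le\theta a$. With probability at least $1-4e^{-a/32}$, at least $|W|/(8b)$ elements of $W$ satisfy*
$$
|o_w+\theta\langle w,Z\rangle|\le\theta\sqrt a .
$$

**Proof of Lemma 1.** By scaling, take $\theta=1$. By the symmetry of $Z$, we may assume that at least half of the $o_w$ are nonpositive. From these elements form $\lfloor|W|/(2b)\rfloor\ge|W|/(4b)$ disjoint blocks of size $b$.

List one block as $w_1,\dots,w_b$ in nonincreasing order of $o_w$, and put
$$
Y_j=\max_{i\le j}\,(o_{w_i}+\langle w_i,Z\rangle).
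$$
Then $\mathbb EY_1\le0$, and $\mathbb EY_b\ge-a+c_S\sqrt{\ln b}\ge0$ by (F3). The ordering gives $0\le Y_{j+1}-Y_j\le\langle w_{j+1}-w_j,Z\rangle_+$, and the last variable has mean at most $4/\sqrt{2\pi}<2$. Hence some deterministic $j$ has $\mathbb EY_j\in[0,2]$.

This $Y_j$ is 2-Lipschitz in $Z$, and $\sqrt a-2\ge\sqrt a/2$. By (F1), $\mathbb P(|Y_j|>\sqrt a)\le2e^{-a/32}$. Thus each block contains a suitable element, except with probability at most $2e^{-a/32}$. By Markov's inequality, more than half of the blocks fail with probability at most $4e^{-a/32}$. ∎

**Lemma 2.** *There are absolute constants $C_0$ and $H_*\ge10$ with the following property. Let $K\ge H_*$ and $u\ge1$. Let $V$ be a finite $(C_0u/\sqrt K)$-separated subset of the unit ball with $|V|\ge e^K$. With probability at least $1-2e^{-u^2/2}-K^{-2}$, every point of $[-u,u]$ is within $K^{-2}$ of $\{\langle v,Z\rangle:v\in V\}$.*

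**Proof of Lemma 2.** Put $c_1=c_S/\sqrt{40}$, $C_0=6/c_1$ and $\rho_0=C_0u/\sqrt K$.

*Step 1: a subset whose diameter is comparable to its separation.* Let $V_0=V$, and let $V_{j+1}$ be a maximal $2^{j+1}\rho_0$-separated subset of $V_j$. These sets are eventually singletons, so $\sum_{j\ge0}\ln(|V_j|/|V_{j+1}|)\ge K$. Hence some $j$ satisfies
$$
\ln(|V_j|/|V_{j+1}|)\ge h:=2^{-j-1}K .
$$
Put $\rho=2^j\rho_0$. Since $|V_j|\ge2$, we have $\rho\le2$.

By maximality, each point of $V_j$ is within $2\rho$ of a point of $V_{j+1}$. So some $v_0\in V$ has at least $e^h$ points of $V_j$ within distance $2\rho$. Let $W$ be the image of these points under $v\mapsto(v-v_0)/\rho$. It is 1-separated, its elements have norm at most 2, and $|W|\ge e^h$. Since $h=K\rho_0/(2\rho)$ and $\rho_0\le\rho\le2$,
$$
h\ge K\rho_0/4\ge\sqrt K,\qquad \rho^2h\ge K\rho_0^2/2=C_0^2u^2/2 .
\tag{2}
$$

*Step 2: approaching one target.* Put $a=c_1\sqrt h\ge c_1K^{1/4}$, so that the integer $b$ of Lemma 1 is $\lceil e^{h/40}\rceil$. If $H_*$ is a large enough absolute constant, then
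$$
a\ge16,\qquad(8b)^{20}\le e^h,\qquad4a^{-9}\le K^{-2},\qquad80a^{10}e^{-a/32}\le K^{-2}.
\tag{3}
$$
Write $Z=\sum_{l=1}^{20}\theta_lZ_l$, where the $Z_l$ are independent standard Gaussian vectors, $\theta_{l+1}=\theta_l/\sqrt a$ and $\sum_{l=1}^{20}\theta_l^2=1$. Then $1/2\le\theta_1\le1$.

Fix $s$ with $|s|\le a/2$. Put $W_0=W$ and
$$
W_l=\Big\{w\in W_{l-1}:\ \Big|\sum_{i\le l}\theta_i\langle w,Z_i\rangle-s\Big|\le\theta_l\sqrt a\Big\}.
$$
For $w\in W_{l-1}$, the offset $o_w=\sum_{i<l}\theta_i\langle w,Z_i\rangle-s$ satisfies $|o_w|\le\theta_la$. If $|W_{l-1}|\ge|W|/(8b)^{l-1}$ and $l\le20$, then $|W_{l-1}|\ge8b$ by (3). Lemma 1, applied conditionally on $Z_1,\dots,Z_{l-1}$, then gives $|W_l|\ge|W|/(8b)^l$, except with probability at most $4e^{-a/32}$.

Thus $W_{20}$ is nonempty with probability at least $1-80e^{-a/32}$. Its elements satisfy $|\langle w,Z\rangle-s|\le\theta_{20}\sqrt a\le a^{-9}$.

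*Step 3: all targets.* Apply Step 2 to an $a^{-9}$-net of $[-a/2,a/2]$ with at most $a^{10}$ points, and undo the scaling. By (3), with probability at least $1-K^{-2}$, every point of
$$
\langle v_0,Z\rangle+[-\rho a/2,\rho a/2]
$$
is within $2\rho a^{-9}\le K^{-2}$ of some $\langle v,Z\rangle$ with $v\in V$. By (2), $\rho a/2\ge c_1C_0u/(2\sqrt2)\ge2u$. The displayed interval therefore contains $[-u,u]$ unless $|\langle v_0,Z\rangle|>u$, which has probability at most $2e^{-u^2/2}$. ∎

### S.2 The structure of a Gaussian order statistic

Write $f(x_i)=\langle v_i,Z\rangle$, where $Z$ is standard Gaussian in $\mathbb R^m$ and $|v_i|\le1$. Let $F(z)$ be the value of rank $r$ among the $\langle v_i,z\rangle$, and let $I(z)$ be its index. Then $\tilde q_\alpha=F(Z)$. The function $F$ is 1-Lipschitz, and $\nabla F=v_I$ outside a finite union of hyperplanes. We omit the argument $Z$ when no confusion can arise, and put $M=1+|\mathbb EF|$.

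Say that a vector field $g$ on $\mathbb R^m$ has *complexity at most $K$* if
$$
g(z)=\sum_{i=1}^m\phi_i(z)v_i,\qquad\phi_i\ge0,\qquad\sum_i\phi_i(z)=1,\qquad\sum_i\sup_z\phi_i(z)\le e^K,
$$
with measurable $\phi_i$. Such a field may use many of the $v_i$, provided most of them always have small weights.

**Lemma 3.** *For every $H\ge H_*$ there is a Lipschitz function $G$ with $\|F-G\|_2\le10/H$ and the following property. For every $K\ge H$, some field $g$ of complexity at most $2K$ satisfies*
$$
\|\nabla G-g\|_2\le CM/\sqrt K .
$$

**Proof of Lemma 3.** Put $\eta=H^{-2}$, $L=\lfloor H\rfloor$, and $u_l=M+3+l$ for $0\le l\le L$.

*Step 1: averaging neighboring ranks.* Call a set of indices *$l$-rich* if, for some $K\ge H$, it has $\lceil e^K\rceil$ elements and $|v_i-v_j|\ge C_0u_l/\sqrt K$ for all distinct $i,j$ in it. Let $\Delta_l\ge0$ be the largest size of a family of disjoint $l$-rich sets. Fix such a family, and put $D_l=1+\lceil\Delta_l/2\rceil$.

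Let $E_l$ be the event that $|F|\le u_l-1$ and that at least half of the sets in the family satisfy the conclusion of Lemma 2 with $u=u_l$. By (F1), Lemma 2 and Markov's inequality,
$$
\mathbb P(E_l^c)\le\delta_l:=6e^{-(l+3)^2/2}+2\eta<1/2 .
$$
On $E_l$, the point $F-2\eta$ lies in $[-u_l,u_l]$. Hence at least $D_l-1$ distinct indices have values in $[F-3\eta,F-\eta]$, and these indices have ranks below $r$. Since $E_l$ is nonempty, $D_l\le r$. Moreover, on $E_l$ the value of rank $r-D_l+1$ is at least $F-3\eta$.

Let $G_l$ be the average of the values of ranks $r-D_l+1,\dots,r$. It is 1-Lipschitz, and
$$
G_l\le F\ \text{ everywhere},\qquad G_l\ge F-3\eta\ \text{ on }E_l .
\tag{4}
$$

*Step 2: combining the averages.* Define
$$
G=\max_{0\le l\le L}(G_l-4\eta l),
$$
and let $l^*=l^*(z)$ be the smallest maximizer. By (4), $l^*\le l$ on $E_l$. Since $\eta L^2\le1$,
$$
\mathbb E(l^*)^2\le\sum_{l=0}^{L-1}(2l+1)\delta_l\le C,\qquad\text{so}\qquad\|u_{l^*}\|_2\le CM .
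\tag{5}
$$

The function $\psi=(F-G_L-3\eta)_+$ is 2-Lipschitz and vanishes on $E_L$, so its gradient vanishes almost everywhere on $E_L$. By (F1), $\operatorname{Var}\psi\le4\delta_L$. The Cauchy–Schwarz inequality gives $(\mathbb E\psi)^2\le\delta_L\mathbb E\psi^2\le\mathbb E\psi^2/2$. Hence $\mathbb E\psi^2\le8\delta_L\le24/H^2$. Since $0\le F-G\le\psi+3\eta+4\eta L$, we obtain $\|F-G\|_2\le10/H$.

*Step 3: simplifying the gradient.* Fix $K\ge H$. For each $l$, start from $\{1,\dots,m\}$ and remove, for as long as possible, sets of $\lceil e^K\rceil$ indices whose vectors are pairwise at distance at least $C_0u_l/\sqrt K$. These sets are disjoint and $l$-rich, so at most $\Delta_l\lceil e^K\rceil$ indices are removed.

Among the remaining indices, choose a maximal set with the same separation, and call its elements *centers*. There are at most $e^K$ centers, because no further removal was possible. Put $\pi_l(i)=i$ if $i$ was removed. Otherwise let $\pi_l(i)$ be a center with $|v_i-v_{\pi_l(i)}|<C_0u_l/\sqrt K$.

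Let $S(z)$ be the set of indices of ranks $r-D_{l^*}+1,\dots,r$. Outside a finite union of hyperplanes, $\nabla G=D_{l^*}^{-1}\sum_{i\in S}v_i$. Define
$$
g=\frac1{D_{l^*}}\sum_{i\in S}v_{\pi_{l^*}(i)} .
$$
Then $|\nabla G-g|\le C_0u_{l^*}/\sqrt K$ almost everywhere, and (5) gives the required estimate.

On $\{l^*=l\}$, the weight of an index in $g$ is at most 1 for a center, at most $1/D_l$ for a removed index, and 0 otherwise. Since $\Delta_l\le2D_l$, the suprema of the weights sum to at most
$$
\sum_{l=0}^L\Big(e^K+\frac{\Delta_l\lceil e^K\rceil}{D_l}\Big)\le5(L+1)e^K\le e^{2K}.
$$
So $g$ has complexity at most $2K$. ∎

### S.3 The upper bound

Let $\mathcal F_t$ be generated by the first $t$ indices and observations of Algorithm 1. A subscript $t$ on an expectation, variance or covariance means conditioning on $\mathcal F_t$. Let $Q_t$ be the orthogonal projection onto $\{v_{i_1},\dots,v_{i_t}\}^\perp$.

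Given $\mathcal F_t$, the vector $Z-Q_tZ$ is known, and $Q_tZ$ is standard Gaussian on the range of $Q_t$. This follows by induction, because $i_{t+1}$ is conditionally independent of $Z$.

Let $\lambda_t$ be the largest eigenvalue of
$$
\Sigma_t=\mathbb E_t\big[(Q_tv_I)(Q_tv_I)^\top\big].
$$
It measures the largest influence of any unobserved direction on the quantile. The next computation parallels the analysis of randomly pivoted Cholesky factorization in Chen et al. (2025).

**Lemma 4.** *Under Algorithm 1, $\sum_{t=0}^{n-1}\mathbb E\lambda_t^2\le1$.*

**Proof of Lemma 4.** Given $\mathcal F_t$, the vectors $w=Q_tv_I$ and $w'=Q_tv_{i_{t+1}}$ are independent and identically distributed. Passing from $Q_t$ to $Q_{t+1}$ removes the direction of $w'$, and $|w'|\le1$. Hence
$$
|Q_tv_I|^2-|Q_{t+1}v_I|^2\ge\langle w,w'\rangle^2 ,
$$
including when $w'=0$. The right side has conditional expectation $\operatorname{tr}(\Sigma_t^2)\ge\lambda_t^2$. Take expectations, sum over $t$, and use $|v_I|\le1$. ∎

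**Proof of Proposition 1.** At least $pm$ grid values are at least $F$, and at least $pm$ are at most $F$. Thus, for every real $s$,
$$
\mathbb Ee^{sF}\le\frac1{pm}\sum_{i=1}^m\mathbb Ee^{sf(x_i)}\le\frac{e^{s^2/2}}p .
\tag{6}
$$
Jensen's inequality and optimization in $s$ give $|\mathbb EF|\le\sqrt{2\ln(1/p)}$.

Put $H=(\ln n)/24$. The mean square error is $\mathbb E\operatorname{Var}_nF\le\operatorname{Var}F\le1$, so we may assume $H\ge H_*$. By Lemma 4, some deterministic $t<n$ has $\mathbb E\lambda_t^2\le1/n$. For this $t$,
$$
\mathbb E\sqrt{\lambda_t}\le n^{-1/4}=e^{-6H}.
\tag{7}
$$
Put $R^2=\mathbb E\operatorname{Var}_tF$. Since $\mathbb E\operatorname{Var}_nF\le R^2$, it suffices to prove that $R\le CM/H$.

From now on, $\Pi_j$ acts on functions of $Q_tZ$, with $\mathcal F_t$ held fixed. For a set $J$ of degrees and a bounded measurable field $g$, define
$$
B_J(g)=\mathbb E\sum_{j\in J}\frac{\mathbb E_t\langle\Pi_jQ_t\nabla F,\Pi_jQ_tg\rangle}{j+1}.
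$$
A Lipschitz function on $\mathbb R^m$ is almost surely differentiable at $Z$. The same is therefore true conditionally on $\mathcal F_t$, and its gradient in the variable $Q_tZ$ is $Q_t$ times its full gradient. Let $G$ be given by Lemma 3. With $\mathbb N=\{0,1,\dots\}$, (F5) gives
$$
B_{\mathbb N}(\nabla F)=R^2,\qquad B_{\mathbb N}(\nabla G)=\mathbb E\operatorname{Cov}_t(F,G).
$$

We need two bounds on $B_J$ for nonempty $J$. The first is the Cauchy–Schwarz inequality:
$$
|B_J(g)|\le R\,\|g\|_2\,\max_{j\in J}(j+1)^{-1/2}.
\tag{8}
$$

For the second, let $g=\sum_i\phi_iv_i$ have complexity at most $K$. Let $0<\varepsilon\le1$, and suppose that $\Gamma=\sup_{j\in J}\varepsilon^{-j/2}$ is finite. Then
$$
B_J(g)=\mathbb E\sum_i\mathbb E_t\Big[\langle Q_tv_I,v_i\rangle\sum_{j\in J}\frac{\Pi_j\phi_i}{j+1}\Big].
$$
The first factor in the bracket has conditional $L^2$ norm at most $\sqrt{\lambda_t}$. By (F4), the second has conditional $L^2$ norm at most
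$$
\Gamma\,(\mathbb E_t\phi_i^{1+\varepsilon})^{1/(1+\varepsilon)}\le\Gamma\,(\mathbb E_t\phi_i)^{1/(1+\varepsilon)}(\sup\phi_i)^{\varepsilon/(1+\varepsilon)}.
$$
Sum over $i$ by Hölder's inequality, using $\sum_i\mathbb E_t\phi_i=1$ and $\sum_i\sup\phi_i\le e^K$. Together with (7), this gives
$$
|B_J(g)|\le\Gamma\,e^{\varepsilon K}e^{-6H}.
\tag{9}
$$

Now partition $\mathbb N$ into the sets
$$
J_s=\{j:\lfloor H/(j+1)\rfloor=s\},\qquad0\le s\le\lfloor H\rfloor ,
$$
ignoring those that are empty. Every $j\in J_s$ satisfies $j+1>H/(s+1)$ and $js\le H$. Lemma 3 with $K=4^sH$ provides a field $g_s$ of complexity at most $2\cdot4^sH$, with $\|\nabla G-g_s\|_2\le CM2^{-s}/\sqrt H$.

Apply (8) to $\nabla G-g_s$. Apply (9) to $g_s$ with $\varepsilon=4^{-s}$, for which $\Gamma\le2^H$. We obtain
$$
|B_{J_s}(\nabla G)|\le\frac{CMR}H\,2^{-s}\sqrt{s+1}+2^He^{-4H}.
$$
Summing over $s$, and using $(H+1)2^He^{-4H}\le e^{-2H}\le H^{-2}$, gives
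$$
|\mathbb E\operatorname{Cov}_t(F,G)|\le CMR/H+H^{-2}.
$$
Also, $|\mathbb E\operatorname{Cov}_t(F,F-G)|\le R\|F-G\|_2\le10R/H$. Adding the two bounds yields $R^2\le CMR/H+H^{-2}$, and hence $R\le CM/H$. ∎

**Proof of Corollary 1.** Condition on $f$. If $s<q_\alpha$, then $\mathbb P(f(X)\le s\mid f)\le\alpha$. By Chebyshev's inequality, the empirical distribution function at $s$ is then at most $\alpha_m$ with probability tending to one. If $s>q_\alpha$, then $\mathbb P(f(X)\le s\mid f)>\alpha$, and the empirical distribution function at $s$ exceeds $\alpha_m$ with probability tending to one.

So $\tilde q_{\alpha_m}\to q_\alpha$ in probability. By (6), the convergence also holds in $L^2$. It remains to apply Proposition 1 conditionally on the grid. ∎

### S.4 The lower bounds

The building block is the maximum of many independent Gaussian variables, which is also the standard example in the study of superconcentration and sparsification. The first part of the next lemma is a special case of an inequality of Nazarov (2003). The second says that a few adaptive linear measurements reveal little about this maximum.

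**Lemma 5.** *Let $W=(W_{j,i})_{j\le J,\,i\le N}$ be standard Gaussian. Let $o_1,\dots,o_J$ be real numbers, let $\sigma>0$, and put $T=\max_{j,i}(o_j+\sigma W_{j,i})$.*

1. *The density of $T$ is at most $(\sqrt{2\ln(JN)}+2)/\sigma$.*
2. *Suppose that $n$ sequentially chosen linear functionals of $W$ are observed. On an enlarged probability space there is a copy $T^\circ$ of $T$, independent of the observations, with $\mathbb E|T-T^\circ|\le3\sigma n/\sqrt N$.*

**Proof of Lemma 5.** (1) Index the pairs $(j,i)$ by $\nu$, fix a real $s$, and put $t_\nu=(s-o_j)/\sigma$. The density at $s$ is
$$
\sigma^{-1}\sum_\nu\varphi(t_\nu)\prod_{\nu'\ne\nu}(1-\bar\Phi(t_{\nu'})).
$$
Put $t_*=\sqrt{2\ln(JN)}$. The terms with $t_\nu>t_*$ sum to at most $JN\varphi(t_*)\le1$. In the other terms, $\varphi(t_\nu)\le(1+t_*)\bar\Phi(t_\nu)$ by (F6). The products $\bar\Phi(t_\nu)\prod_{\nu'\ne\nu}(1-\bar\Phi(t_{\nu'}))$ are probabilities of disjoint events, so these terms sum to at most $1+t_*$.

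(2) Let $P$ be the orthogonal projection onto the span of the observed directions. Orthonormalize these directions in order. Each new coordinate of $W$ is standard normal given the past, so $\mathbb E|PW|^2\le n$. Given the observations, $W-PW$ is standard Gaussian on the kernel of $P$.

Let $W'$ be an independent copy of $W$, and put $W^\circ=W-PW+PW'$. Then $W^\circ$ is standard Gaussian and independent of the observations, and $\mathbb E|W-W^\circ|^2\le2n$. Define $T^\circ$ from $W^\circ$ in the same way as $T$ from $W$, and let $e^\circ$ be the coordinate vector at which this maximum is reached.

Given the observations, each coordinate is the maximizer with probability at most $1/N$, by symmetry in $i$. Hence $\mathbb E|Pe^\circ|^2\le\mathbb E\operatorname{tr}P/N\le n/N$. Since $W^\circ-W$ lies in the range of $P$,
$$
T^\circ-T\le\sigma\langle e^\circ,W^\circ-W\rangle\le\sigma|Pe^\circ|\,|W^\circ-W| .
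$$
Finally $\mathbb ET=\mathbb ET^\circ$, so $\mathbb E|T-T^\circ|=2\mathbb E(T^\circ-T)_+\le2\sqrt2\,\sigma n/\sqrt N$. ∎

**Proof of Proposition 2.** Note that $n\ge1/p\ge2$.

*Step 1: parameters.* Define $\tau>4$ by $\bar\Phi(\tau)=p\,\bar\Phi(4)$. By (F6), $e^{-\tau^2}\le\bar\Phi(\tau)\le e^{-\tau^2/2}$. Since $\bar\Phi(4)>2^{-15}$,
$$
\ln(1/p)\le\tau^2\le2\ln n+21\le33\ln n .
$$
Let $N=n^\gamma$, where $\gamma\ge17$ is an absolute integer to be fixed at the end. Put
$$
\sigma=\frac{\tau}{4\sqrt{2\ln N}}<1,\qquad\xi=\sqrt{1-\sigma^2}\,\zeta+\sigma\max_{i\le N}W_i,
$$
where $\zeta$ and the $W_i$ are independent standard normal variables.

The variable $\xi$ is a 1-Lipschitz function of these variables, and $\mathbb E\xi\le\sigma\sqrt{2\ln N}=\tau/4$. Its variance is at most 1, so its median is at most $\tau/4+1\le\tau/2$. Define $y$ by $\bar\Phi(y)=\mathbb P(\xi>\tau)$. By (F2), $y\ge\tau/2$. Since $\xi$ is at least a standard normal variable, $y\le\tau$.

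Put $J_1=\lceil1/\bar\Phi(y)\rceil$, so that $J_1\le2n/\bar\Phi(4)\le N$. Let $T$ be the maximum of $J_1$ independent copies of $\xi$. Then $\mathbb P(T\le\tau)\le e^{-1}$. By (F2) and (F6), $\mathbb P(T>\tau+6/\tau)\le J_1\bar\Phi(y+6/\tau)\le2e^{-3}$. Therefore
$$
\mathbb P(\tau<T\le\tau+6/\tau)\ge1/2 .
\tag{10}
$$

*Step 2: the grid.* Take $m=10J_1N$. If $\alpha\ge1/2$, put $b=m-r$. If $\alpha<1/2$, put $b=r-1$ and change the signs of $f$ and of the estimate. In both cases the target is the $(b+1)$-th largest grid value, and $pm-1\le b\le pm$. Since $pm\ge10$, we have $b\ge0.9pm$.

Divide the $m$ indices into the following clusters:

- $J_1$ *loose* clusters of size $N$;
- $J_2=\lfloor0.9m/b\rfloor$ *tight* clusters of size $b$;
- at most one further tight cluster, of size less than $b$.

Then $1/(3p)\le J_2\le1/p$. Set $\sigma_j=\sigma$ for a loose cluster $j$, and $\sigma_j=\sigma'$ for a tight one, where $\sigma'\in(0,1)$ will be small.

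The function $\kappa$ is continuous, positive and strictly decreasing. So there is $s_j\in(0,1)$ with $\kappa(\sqrt2s_j)=1-(1-\kappa_0)\sigma_j^2$. Using distinct coordinate vectors $e_j$ and $e_{j,i}$, place point $i$ of cluster $j$ at
$$
x_{j,i}=\sqrt{1-s_j^2}\;e_j+s_je_{j,i}\in[0,1]^d .
$$
Here $d\le2m\le20N^2\le n^C$. Points in different clusters are at distance $\sqrt2$, and distinct points of cluster $j$ are at distance $\sqrt2s_j$. Comparing covariances, we can represent the grid values as
$$
f(x_{j,i})=\sqrt{\kappa_0}\,\zeta_0+\sqrt{1-\kappa_0}\;U_{j,i},\qquad U_{j,i}=\sqrt{1-\sigma_j^2}\,\zeta_j+\sigma_jW_{j,i},
\tag{11}
$$
with independent standard normal variables $\zeta_0,\zeta_j,W_{j,i}$. From now on, $T$ is the maximum of $U_{j,i}$ over the loose clusters. It satisfies (10).

*Step 3: the quantile is often determined by $T$.* Consider the event that one tight cluster of size $b$ has $\zeta_j>\tau+6/\tau$, while all other tight clusters have $\zeta_j<\tau$. Its probability is at least
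$$
J_2\,\bar\Phi(\tau+6/\tau)\,(1-\bar\Phi(\tau))^{J_2}.
$$
This is bounded below by a positive absolute constant. Indeed, $\bar\Phi(4)/3\le J_2\bar\Phi(\tau)\le\bar\Phi(4)$, and (F6) gives $\bar\Phi(\tau+6/\tau)\ge e^{-8}\bar\Phi(\tau)$.

Choose $\sigma'$ so small that, with at least half this probability, the same strict inequalities hold for all the $U_{j,i}$ in the tight clusters. That event is independent of $T$. Let $E$ be its intersection with the event in (10). Then $\mathbb P(E)\ge c_2$, where $c_2>0$ is absolute and does not depend on $\gamma$. On $E$, exactly $b$ of the $U_{j,i}$ exceed $T$. The target therefore equals $\sqrt{\kappa_0}\,\zeta_0+\sqrt{1-\kappa_0}\,T$ on $E$.

*Step 4: $T$ cannot be predicted.* Let $W$ collect the $W_{j,i}$ of the loose clusters. The process $f$ is the sum of its conditional mean given the grid values, which is linear in these values, and an independent residual process. By (11), we can thus write
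$$
f(x)=\langle a(x),W\rangle+f^\perp(x),\qquad x\in\mathbb R^d,
$$
where $a$ is deterministic, and $W$ is independent of the collection formed by $f^\perp$ and the other variables in (11).

Condition on that collection and on the randomness of the strategy. The evaluations become $n$ sequentially chosen linear functionals of $W$, and
$$
\hat T=\frac{\hat q-\sqrt{\kappa_0}\,\zeta_0}{\sqrt{1-\kappa_0}}
$$
is a function of their values. Apply Lemma 5 with $o_j=\sqrt{1-\sigma^2}\,\zeta_j$. Since $J_1\le N$, the conditional density of $T^\circ$ is at most $4\sqrt{\ln N}/\sigma$. With $\varepsilon=c_2\sigma/(64\sqrt{\ln N})$, we obtain
$$
\mathbb P(|T-\hat T|\le\varepsilon)\le\mathbb P(|T^\circ-\hat T|\le2\varepsilon)+\mathbb P(|T-T^\circ|>\varepsilon)\le\frac{c_2}4+\frac{192\,n}{c_2}\sqrt{\frac{\ln N}N}.
$$
Fix $\gamma$ so large that the last term is at most $c_2/4$ for all $n\ge2$. Then, with probability at least $c_2/2$, the event $E$ occurs and $|T-\hat T|>\varepsilon$. In that case the estimation error exceeds $\sqrt{1-\kappa_0}\,\varepsilon$. This proves the proposition, because
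$$
\varepsilon=\frac{c_2\tau}{256\sqrt2\,\gamma\ln n}\ge c\,\frac{\sqrt{\ln(1/p)}}{\ln n}.
$$
∎

**Proof of Proposition 3.** In both parts, $\zeta,W_1,W_2,\dots$ are independent standard normal variables. We let $m\to\infty$ with $n$, $t_1$ and $\alpha$ fixed.

(1) Give $m-r$ grid points the common value $\zeta$. Give the others the values $\sigma W_1,\dots,\sigma W_r$, where $\sigma=(\ln r)^{-1/4}$.

For each $y>0$, we have $\bar\Phi(y/\sigma)\to0$ and $r\bar\Phi(y/\sigma)\to\infty$. So, given $\zeta>0$, the number of $\sigma W_i$ exceeding $\zeta$ lies between 1 and $m-r$ with probability tending to one. In that case $\tilde q_\alpha=\zeta$.

Let $\omega$ be the largest absolute value among the observed $\sigma W_i$, with $\omega=0$ if there are none. Each newly observed $W_i$ is standard normal given the past, so $\mathbb E\omega\le n\sigma$ for every design. When $\zeta>0$, all values of $\mu_n$ are at least $-\omega$, and at least $r$ of them are at most $\omega$. Hence $|\hat q^{\,\mathrm{plug}}|\le\omega$ on this event. It follows that
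$$
\mathbb E|\hat q^{\,\mathrm{plug}}-\tilde q_\alpha|\ge\mathbb E\big[\zeta_+\mathbf 1\{\tilde q_\alpha=\zeta\}\big]-n\sigma\longrightarrow\frac1{\sqrt{2\pi}}>\frac13 ,
$$
and this lower bound does not depend on the design.

(2) Put $f(x_i)=W_i$ for $i\le n$, and call these points decoys. Put $f(x_i)=(\zeta+W_i)/2$ for $i>n$. Then $\tilde q_\alpha\to(\zeta+z_\alpha)/2$ in probability, where $z_\alpha$ is the standard normal $\alpha$-quantile.

Suppose that, so far, only the initial points and some decoys have been evaluated. An unevaluated decoy has $\mu_t=0$ and $\sigma_t=1$. Every other point has $\sigma_t\le1/\sqrt2$, and $\max_A|\mu_t|$ is bounded in probability. Since $\beta_t\to\infty$, with probability tending to one the unevaluated decoys maximize $\mu_t+\sqrt{\beta_t}\,\sigma_t$. They then belong to the search set, and they are the only maximizers of $\sigma_t$. By induction, with probability tending to one, GPQE evaluates only decoys after its initial design.

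Given the initial observations and all the decoys, $\zeta$ is Gaussian with variance at least $1/(1+t_1)$. So, for each $s>0$ and uniformly over estimates,
$$
\mathbb P(|\hat q-\tilde q_\alpha|>s)\ge2\bar\Phi\big(2s\sqrt{1+t_1}\big)-o(1).
$$
Integrating over $s$ and applying Fatou's lemma gives
$$
\liminf_{m\to\infty}\ \inf_{\hat q}\ \mathbb E|\hat q-\tilde q_\alpha|\ge\frac1{\sqrt{2\pi(1+t_1)}}>\frac1{3\sqrt{1+t_1}} .
$$
Taking $m$ large enough proves both statements. ∎
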